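\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,hyperref}

\newcommand{\atime}{\mathrm{atime}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\optcost}{\mathrm{opt\text{-}cost}}
\newcommand{\OPT}{\mathcal{OPT}}

\begin{document}
\title{A Short Analysis of Greedy Dual for Online $k$-way Matching with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Greedy Dual for $k$-way Matching with Delays}
\institute{}
\maketitle

\begin{abstract}
We revisit the Min-cost Perfect $k$-way Matching with Delays ($k$-MPMD), in which $m$ requests arriving over time must be divided online into groups of size $k$.
A group pays for the distance among its members and for the time they have waited.
Kakimura and Nakayoshi proved that their deterministic algorithm GD-$k$ is $(4mk+k^2)\gamma$-competitive when distance is measured by an $H$-metric with parameter $\gamma\le k-1$.
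We give a short, self-contained proof of this theorem that uses neither linear programs nor spanning trees.
A count modulo $k$ bounds the waiting cost by the offline optimum, and a single invariant bounds the distance cost of each group in terms of the waiting cost.
The proof yields the smaller ratio $2\gamma mk$ for the same algorithm, and $2(m+k)$ when the distance of a group is its diameter in a metric space.
\end{abstract}

\section{Introduction}

Suppose that a game server has to seat arriving players at tables of $k$.
Players like to meet opponents of their own strength, and they also like to start soon.
By holding a player back, the server may find a better table, but it cannot know who will log in next.

For $k=2$, Emek et al.~\cite{EKW} formalized this trade-off as online matching with delays: requests appear at points of a metric space, and one minimizes the distances of the matched pairs plus the waiting times.
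On a known $n$-point space, a randomized algorithm is $O(\log n)$-competitive~\cite{ACK}.
For $m$ requests in an arbitrary space, Bienkowski et al.~\cite{BKLS} turned the moat-growing method of Goemans and Williamson~\cite{GW} into a deterministic $O(m)$-competitive algorithm, Greedy Dual.

The version with groups of size $k$, called $k$-MPMD, is due to Melnyk et al.~\cite{MWW}.
They identified a suitable class of $k$-point distances, the \emph{$H$-metrics}, and gave a randomized $O(k^5\log n)$-competitive algorithm for it.
Kakimura and Nakayoshi~\cite{KN} then extended Greedy Dual to an algorithm GD-$k$.
Their main theorem~\cite[Theorem~2]{KN} states that GD-$k$, with growth rate $1/(\gamma k^2)$, is $(4mk+k^2)\gamma$-competitive on every $H$-metric with parameter $\gamma$.
As $\gamma\le k-1$, this ratio is $O(mk^2)$.

Our contribution is a simpler proof of that theorem, for the same algorithm and under the same assumptions.
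Let $W$ be the total waiting cost of GD-$k$ and $\OPT$ the offline optimum.
We prove two facts:
\begin{enumerate}
\item $W\le 2\gamma k\cdot\OPT$;
\item each of the $m/k$ groups formed by GD-$k$ has distance cost at most $(k-1)W$.
\end{enumerate}
Together they give the ratio $2\gamma mk$ (Theorem~\ref{thm:main}).
When the distance of a group is its diameter, the factor $k-1$ disappears.
This gives the ratio $2(m+k)$ (Theorem~\ref{thm:diam}), in place of $O(m+k^2)$ in~\cite[Theorem~3]{KN}.

The proof in~\cite{KN} replaces each optimal group by a clique, compares the costs of the two, and solves an extremal problem to count the clique edges leaving a set.
This produces a linear program, whose dual solution serves as the lower bound on $\OPT$.
Distances are then bounded by building spanning trees of tight edges and showing that a tree path crosses each past active set at most twice.
We need none of these steps.
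For the first fact, we count the \emph{requests} that are separated from their optimal group, rather than the separated pairs.
This count is immediate, and it saves a factor $k/2$ in the waiting cost.
For the second, we maintain one inequality on the current active sets, so that no paths or past sets have to be considered.

\subsubsection{Related Work}

Several ingredients come from earlier work.
The two-point distance associated with an $H$-metric is from~\cite{MWW}.
Our Lemma~\ref{lem:metric} is a diameter version of \cite[Theorem~6]{MWW} and \cite[Theorem~1]{KN}, and uses the same replacement step as the latter.
The radius of a request is a standard quantity in moat growing; see \cite[Lemma~3]{BKLS}, or the ``reach'' in~\cite{ACKPZ}.
Divisibility by $k$ also underlies the cut constraints in~\cite{BKLS,KN}.
Lemma~\ref{lem:dist} is an inductive form of the path bounds \cite[Lemma~9]{BKLS} and \cite[Lemma~7]{KN}.
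Keeping a radius term in reserve to pay for the next merge is in the spirit of the Steiner forest analysis of Agrawal et al.~\cite{AKR}.

Other deterministic algorithms have a better dependence on $m$.
For $k=2$, the ratio was reduced to $O(m^{0.59})$ by Azar and Jacob Fanani~\cite{AJ}, to $O(\log^5 m)$ by Dufay and Wattenhofer~\cite{DW}, and to $O(\log m)$ by Ahmadian et al.~\cite{ACKPZ}.
The last paper also obtains $O(k^3\log m)$ for $H$-metrics and $O(k^2\log m)$ for diameters, which is better than the bounds here when $m$ is large compared with $k$.
Its algorithm slows the growth and postpones the matches.
Already for $k=2$, its analysis keeps the dual program and the trees of tight edges, and adds a charging argument over age scales.

\subsubsection{Paper Organization}

Section~\ref{sec:prelim} contains the definitions and the one lemma on $H$-metrics that we need.
Section~\ref{sec:main} describes GD-$k$, and then bounds its waiting cost, its distance cost, and its competitive ratio.
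No proof relies on an outside result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Minimum-cost Perfect $k$-way Matching with Delays}

Fix an integer $k\ge2$, a set $\chi$, and a function $d_H:\chi^k\to[0,\infty)$.
An instance is a set $V$ of $m$ requests, where $m$ is a positive multiple of $k$.
A request $v$ becomes known at time $\atime(v)\ge0$, together with its position $\pos(v)\in\chi$.
From then until it is matched, it is \emph{free}.
At time $\tau$, an algorithm may \emph{match} any $k$ free requests $v_1,\dots,v_k$ into a group, paying
\[
d_H(\pos(v_1),\dots,\pos(v_k))+\sum_{i=1}^k(\tau-\atime(v_i)).
\]
The two terms are the \emph{distance cost} and the \emph{waiting cost}.
Let $\OPT$ be the least total cost of matching all requests when the instance is known beforehand.
An online algorithm is \emph{$\alpha$-competitive} if, on every instance, it matches all requests and pays at most $\alpha\cdot\OPT$.

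\subsection{$H$-metric}

\begin{definition}[Melnyk et al.~\cite{MWW}]
The function $d_H$ is an \emph{$H$-metric with parameter $\gamma$}, where $1\le\gamma\le k-1$, if the following hold for all points of $\chi$.
\begin{description}
\item[$\Pi$:] The value of $d_H$ does not depend on the order of its arguments.
\item[$O_D$:] $d_H(p_1,\dots,p_k)=0$ exactly when $p_1=\dots=p_k$.
\item[$\Delta_H$:] $d_H(p_1,\dots,p_k)\le d_H(p_1,\dots,p_i,a,\dots,a)+d_H(a,\dots,a,p_{i+1},\dots,p_k)$ for $1\le i\le k$.
\item[$\mathcal S_H$:] If the set $\{p_1,\dots,p_k\}$ is properly contained in $\{q_1,\dots,q_k\}$, then $d_H(p_1,\dots,p_k)\le d_H(q_1,\dots,q_k)$.
If the two sets are equal, then $d_H(p_1,\dots,p_k)\le\gamma\cdot d_H(q_1,\dots,q_k)$.
\end{description}
\end{definition}

\subsection{Properties of $H$-metric}

For an $H$-metric $d_H$ with parameter $\gamma$ and points $p,q\in\chi$, put
\[
h(p,q)=d_H(p,\dots,p,q)\qquad\text{and}\qquad d(p,q)=h(p,q)+h(q,p).
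\]
The function $d$ is symmetric, and $d(p,p)=0$.

\begin{lemma}\label{lem:metric}
The function $d$ satisfies the triangle inequality.
For $p_1,\dots,p_k\in\chi$ and $D=\max_{i,j}d(p_i,p_j)$, we have
\[
\frac{D}{2\gamma}\le d_H(p_1,\dots,p_k)\le\frac{k-1}{2}\,D.
\]
\end{lemma}

\begin{proof}
By $\mathcal S_H$, we have $h(p_i,p_j)\le\gamma\cdot d_H(p_1,\dots,p_k)$ for all $i,j$, which gives the left inequality.

By $\Pi$ and $\Delta_H$ with $i=k-1$, replacing one argument $q$ by $a$ lowers $d_H$ by at most $h(a,q)$.
For the tuple $(p,\dots,p,q)$ this says $h(p,q)\le h(p,a)+h(a,q)$, and the triangle inequality for $d$ follows.
Replacing the entries of $(p_1,\dots,p_k)$ by $p_j$ one at a time brings $d_H$ to $0$, so $d_H(p_1,\dots,p_k)\le\sum_{i\ne j}h(p_j,p_i)$.
The average of these bounds over $j$ is $\frac1k\sum_{i<j}d(p_i,p_j)\le\frac{k-1}{2}D$.
\qed
\end{proof}

\section{$k$-MPMD on $H$-metric Space}\label{sec:main}

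Throughout this section, $d_H$ is an $H$-metric with parameter $\gamma$.
For requests $u$ and $v$, we write $d(u,v)$ for $d(\pos(u),\pos(v))$ and set
\[
\optcost(u,v)=d(u,v)+|\atime(u)-\atime(v)|.
\]

\subsection{Greedy Dual for $k$-MPMD (GD-$k$)}

The algorithm partitions the requests that have arrived, matched or not, into \emph{active sets}.
The one containing $v$ is denoted by $A(v)$.
An active set is \emph{growing} if it contains a free request.
Each request $v$ that has arrived also has a \emph{radius} $\rho(v)$.
There are three rules; ties may be broken in any way.
\begin{description}
\item[Arrival.] When $v$ arrives, set $A(v)=\{v\}$ and $\rho(v)=0$.
\item[Merge.] Whenever $A(u)\ne A(v)$ and $\rho(u)+\rho(v)=\optcost(u,v)$, replace these two active sets by their union.
While the union has at least $k$ free requests, match any $k$ of them.
\item[Growth.] Between these events, the radius of every member of a growing set increases at rate $1$.
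The other radii stay fixed.
\end{description}

\begin{remark}
This is exactly the algorithm of~\cite[Theorem~2]{KN}.
There, each growing set $S$ raises a variable $y_S$ from $0$ at rate $r=1/(\gamma k^2)$.
Distinct sets $A(u)$ and $A(v)$ merge when the sum of $y_S$ over the sets containing exactly one of $u,v$ equals $r\cdot\optcost(u,v)$.
Put $\rho(v)=\frac1r\sum_{S\ni v}y_S$.
As long as $A(u)\ne A(v)$, no set containing both $u$ and $v$ has been active, so that sum is $r(\rho(u)+\rho(v))$.
Hence the two merge rules coincide.
\end{remark}

There are finitely many events, namely $m$ arrivals and fewer than $m$ merges.
Between events, the rules ensure the following.
\begin{enumerate}
\item[(a)] \emph{An active set $S$ has exactly $|S|\bmod k$ free requests.}
Indeed, its matched requests form whole groups, and fewer than $k$ are left free.
\item[(b)] \emph{If $v$ has arrived and $u\in V\setminus A(v)$, then $\rho(v)\le\optcost(u,v)$, whether or not $u$ has arrived.}
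Indeed, up to the later of the two arrivals, the earlier request has radius at most $|\atime(u)-\atime(v)|\le\optcost(u,v)$.
The later one starts with radius $0$.
From then on $\rho(u)+\rho(v)$ is continuous, so it cannot pass $\optcost(u,v)$ while $A(u)\ne A(v)$.
\end{enumerate}

\subsection{Competitive Ratio of GD-$k$}

Let $W$ be the total waiting cost of GD-$k$, that is, the integral over all time of the number of free requests.
We bound $W$ in terms of $\OPT$, and the distance cost in terms of $W$.

\subsubsection{Waiting Cost}

An active set can have free requests only if it splits a group of the optimal solution.
We let the members of the split groups pay.

\begin{lemma}\label{lem:wait}
We have $W\le2\gamma k\cdot\OPT$.
In particular, GD-$k$ matches every request.
\end{lemma}

\begin{proof}
Fix an optimal solution.
Let $F_v$ be its group containing $v$, and let $c_v$ be the whole cost it pays for that group, so that $\sum_{v\in V}c_v=k\cdot\OPT$.
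For $u\in F_v$, the distance cost of $F_v$ is at least $d(u,v)/(2\gamma)$ by Lemma~\ref{lem:metric}, and its waiting cost is at least $|\atime(u)-\atime(v)|$.
Hence
\begin{equation}\label{eq:group}
\optcost(u,v)\le2\gamma c_v\qquad\text{for all }u\in F_v.
\end{equation}

At a given moment, say that a request $v$ that has arrived is \emph{paying} if $A(v)$ is growing and $F_v\not\subseteq A(v)$.
In a growing set $S$, the requests that are not paying form a disjoint union of optimal groups.
The number of paying requests in $S$ is therefore congruent to $|S|$ modulo $k$, and so it is at least $|S|\bmod k$.
By (a), there are thus at least as many paying requests as free ones.
It follows that $W$ is at most the total time that requests spend paying.

While $v$ is paying, $\rho(v)$ increases at rate $1$, and $\rho(v)\le2\gamma c_v$ by (b) and~\eqref{eq:group}.
Since $\rho(v)$ starts at $0$ and never decreases, $v$ pays for a total time of at most $2\gamma c_v$.
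Therefore $W\le\sum_{v\in V}2\gamma c_v=2\gamma k\cdot\OPT$.
As $W$ is finite, no request stays free forever.
\qed
\end{proof}

\subsubsection{Distance Cost}

Let $w(S)$ denote the total waiting time that the requests in $S$ have accumulated up to the current moment.
Note that $w(S)\le W$.

\begin{lemma}\label{lem:dist}
At every moment, for every active set $S$ and all $u,v\in S$, possibly equal,
\begin{equation}\label{eq:inv}
\rho(u)+d(u,v)+\rho(v)\le2w(S).
\end{equation}
In particular, $d(u,v)\le2W$ whenever GD-$k$ puts $u$ and $v$ in the same group.
\end{lemma}

\begin{proof}
We check the three rules.
For a new singleton, both sides are $0$.
While $S$ is growing, the left side increases at rate $2$, and the right side at rate at least $2$ because $S$ has a free request.
While $S$ is not growing, neither side changes.

Suppose that $A$ and $B$ merge because of $a\in A$ and $b\in B$.
Then $d(a,b)\le\optcost(a,b)=\rho(a)+\rho(b)$ and $w(A\cup B)=w(A)+w(B)$.
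Pairs inside $A$ or inside $B$ still satisfy~\eqref{eq:inv}.
For $u\in A$ and $v\in B$, the triangle inequality gives
\begin{align*}
\rho(u)+d(u,v)+\rho(v)
&\le\bigl(\rho(u)+d(u,a)+\rho(a)\bigr)+\bigl(\rho(b)+d(b,v)+\rho(v)\bigr)\\
&\le2w(A)+2w(B).
\end{align*}
This proves~\eqref{eq:inv}.
The last assertion follows because each group is formed inside one active set.
\qed
\end{proof}

\subsubsection{Competitive Ratio}

It remains to add the two costs.

\begin{theorem}\label{thm:main}
For $k$-MPMD with $m$ requests on an $H$-metric with parameter $\gamma$, the algorithm GD-$k$ is $2\gamma mk$-competitive.
In particular, it is $(4mk+k^2)\gamma$-competitive, and its ratio is $O(mk^2)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:metric} and~\ref{lem:dist}, each of the $m/k$ groups has distance cost at most $\frac{k-1}{2}\cdot2W=(k-1)W$.
By $m\ge k$ and Lemma~\ref{lem:wait}, the total cost is at most
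\[
W+\frac mk(k-1)W\le mW\le2\gamma mk\cdot\OPT.
\]
The bound $O(mk^2)$ follows from $\gamma\le k-1$.
\qed
\end{proof}

We finish with diameters.
For a metric $d_0$ on $\chi$, let $d_{\max}(p_1,\dots,p_k)=\max_{i,j}d_0(p_i,p_j)$; the diameter on a line is the case of $\mathbb R$ with its usual distance.
As observed in~\cite{KN}, this is an $H$-metric with $\gamma=1$.
Only $\Delta_H$ needs a check: either a farthest pair lies within one of the two tuples on the right side, or the triangle inequality through $a$ applies to it.

\begin{theorem}\label{thm:diam}
For $k$-MPMD with $m$ requests on $(\chi,d_{\max})$, the algorithm GD-$k$ is $2(m+k)$-competitive.
\end{theorem}

\begin{proof}
Here $d=2d_0$, so each group has distance cost at most $W$ by Lemma~\ref{lem:dist}.
By Lemma~\ref{lem:wait} with $\gamma=1$, the total cost is at most $(1+m/k)W\le2(m+k)\cdot\OPT$.
\qed
\end{proof}

\end{document}
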